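# Quantum Error Mitigation without a Noise Model at a Cost Independent of Circuit Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Rigorous guarantees for quantum error mitigation (QEM) usually start from a noise model, and correlations that the model omits become bias. Training on Clifford circuits needs no model, but a small average training error does not control the error on a given circuit. We prove that Clifford training can mitigate unknown noise, with correlations of unlimited range in space and time, on every target circuit. The total number of circuit runs, training included, is independent of the number of qubits and of the depth.

The result holds for lattice circuits of any polynomial depth whose noise does not depend on the single-qubit gates. We require an exponential moment of the number of faults. We also require either the same moment bound for the inverse noise, or a total error probability bounded away from 1/2 from below. The cost is quasi-polynomial in the moment bound and the inverse accuracy. Only single-qubit gates are changed: there are no ancillas, mid-circuit measurements or noise amplification. We also show that Clifford training can need exponentially many runs if the number of faults is unrestricted, even when 99% of the runs are fault free.

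## 1 Introduction

Probabilistic error cancellation (PEC) removes the bias of a noisy computation by inserting Pauli gates drawn from the inverse of the noise [1]. To know that inverse, one fits a model, most often a sparse and memoryless one [2], and more recently one with a prescribed form of memory [3]. Whatever the model misses remains as a systematic error [4].

Learning-based QEM fits the estimator directly to Clifford circuits [5, 6]. Strikis et al. proved that an estimator which is *exactly* right for all choices of single-qubit Clifford gates is right for all single-qubit gates, even under correlated noise [5]. That is an identity between exponentially many numbers, and it gives no efficient error bound.

Chen et al. made the approach quantitative with neighbor-informed learning (NIL) [7]. They combine the noisy outputs of $N$ modified copies of a circuit, and show that $O(\log N/\varepsilon^2)$ Clifford training circuits find a nearly optimal linear combination. Their guarantee is an average over random rotation angles, and they leave its relation to the worst case open. It is also relative to the chosen neighbors, which need not be able to cancel the noise.

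The average can be uninformative. For $n$ rotations $R_X(\theta_i)$ applied to $|0^n\rangle$ and the observable $Z^{\otimes n}$, the estimator that always returns zero has mean squared error $2^{-n}$. Its error at $\theta=0$ is 1. This leads to the following question: *Can Clifford circuits alone, without a noise model, find neighbors and coefficients that provably mitigate any given target, at a cost that does not grow with the circuit?*

We show that they can. The admissible noise has unboundedly many parameters, and our protocol does not try to learn them. It converts individual Clifford measurement outcomes into signed Pauli insertions whose average is close to the inverse of the noise.

The closest earlier work is the spacetime noise inversion of Xie et al. [8]. They reinsert sampled faults and use a Neumann series, valid below total error probability 1/2. We use both ideas. Their method relies on a separate error sampler, built for logical qubits. Here the only source of information is the noisy circuit itself, measured once at the end, from which the fault distribution is not even identifiable [9, 10]. Our contribution is to extract what is needed from this source, and to invert the noise also when most runs contain faults.

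## 2 Model-Free Neighbor-Informed Learning

**Circuits.** A *layout* consists of $n\ge2$ qubits on a $d$-dimensional rectangular grid and $L\le n^a$ layers of disjoint nearest-neighbor CZ gates. Every edge is used at least once in any $\Delta$ consecutive layers. The positive integers $d,\Delta,a$ are fixed, and all constants may depend on them. Brickwork circuits are an example.

Each qubit has a *slot* for a single-qubit gate before the first layer and after every layer. The input is $|0^n\rangle$, and all qubits are measured in the $Z$ basis. A *target* is any choice of unitaries for the slots, together with any function $O$ of the measured bits with $|O|\le1$.

**Noise.** A *site* is a preparation, a CZ gate, an idle qubit in a layer, or a measurement. Let $m$ be the number of sites. A *fault pattern* $e$ places a Pauli operator after each CZ or idle site, and $I$ or $X$ at each preparation and measurement. Up to phases these patterns form a group, written additively. Let $|e|$ be the number of faulty sites.

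In each run an independent pattern is drawn from an unknown distribution $p$, which does not depend on the gates in the slots. Pauli twirling brings any noise that is independent of those gates to this form, including coupling to an environment with memory within a run [11, 12].

**Neighbor circuits.** A neighbor of the target is obtained by merging a Pauli pattern into its slots. It has the same layout and the same noise. A linear estimator is a real function $c$ on patterns, giving the coefficient of each neighbor.

**Mitigable noise.** Write $*$ for convolution and $\iota$ for the point mass at $e=0$. Put

$$\|c\|_K=\sum_e|c(e)|\,K^{|e|},\qquad K=200 .$$

This norm is submultiplicative. Fix a constant $\gamma>0$.

**Definition 1.** Let $M\ge2$. The noise $p$ is *$M$-mitigable* if $\|p\|_K\le M$ and at least one of the following holds:

- (a) there is a real function $q$ with $q*p=\iota$ and $\|q\|_K\le M$;
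- (b) $\Pr[e\neq0]\le\frac12-\gamma$.

Condition (a) is a weighted version of the statement that PEC would work if $p$ were known. The definition covers the following cases.

1. Independent Pauli noise at the sites, with error probabilities at most 1/4 and sum $\lambda$, satisfies (a) with $\log M=O(1+\lambda)$.
2. Spacetime Pauli–Lindblad noise $p=\exp_*\sum_e\lambda_e(\iota_e-\iota)$, where $\iota_e$ is the point mass at $e$, satisfies (a) whenever $\ln M\ge\sum_e|\lambda_e|(1+K^{|e|})$. The generators are unknown, may be arbitrarily numerous, and may couple sites at any distance in space and time.
3. Local stochastic noise, the adversarial model of threshold theorems [13], obeys $\Pr[\text{all sites of }S\text{ fail}]\le\prod_{v\in S}p_v$ for all $S$. With $\lambda=\sum_vp_v$ it has $\|p\|_K\le e^{K\lambda}$. It satisfies (b) if $\lambda\le\frac12-\gamma$.

## 3 Mathematical Characterizations

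**Size-independent mitigation.** Our main result is the following.

**Theorem 1 (informal).** *For any unknown $M$-mitigable noise and any target, the ideal expectation value can be estimated to accuracy $\varepsilon$ with $\exp(\operatorname{polylog}(M/\varepsilon))$ circuit runs in total. Training uses only Clifford circuits on the same layout and does not depend on the target.*

The formal statement is in Appendix E, and the proof occupies Appendices A–E.

**From training error to worst-case error.** One ingredient gives a robust form of the identity of Strikis et al. It applies to any estimator, however it was trained.

**Theorem 2 (informal).** *Suppose that $\|p\|_K$ and $\|c\|_K$ are bounded. For fixed $\varepsilon$ there is an explicit set of polynomially many Clifford circuits such that inverse-polynomial error of $c$ on this set implies bias at most $\varepsilon$ on all targets.*

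**Limits of Clifford training.** Some control on the number of faults is indispensable.

**Theorem 3 (informal).** *If the number of faults is unrestricted, target-independent Clifford training needs exponentially many runs, even when the total error probability is at most 1%.*

Both are stated formally and proved in Appendix F.

The constant 1/2 in (b) cannot be raised. Suppose that with probability 1/2 one uniformly chosen output bit is flipped. This is local stochastic noise with $\lambda=1/2$, and the parity of all output bits has expectation zero in every neighbor of every circuit.

## 4 Implementation Details

**A normal form.** Every target expands into Pauli paths [14], and the noise multiplies each path by a number. We expand this multiplier around the path that equals $Z$ everywhere. Unitarity constrains the allowed paths, which is why $p$ is not identifiable. We show that the constraints form a closure system, so the expansion is unique, as in Möbius inversion [15]. Its coefficients decay, and each is determined by Clifford circuits.

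**Locating faults with the circuit itself.** We divide spacetime into boxes by a randomly shifted grid. Inside each box, a training circuit tests one Pauli path. In thin stages between the boxes, the CZ gates are turned into CNOTs, as in the trap circuits of [12]. These write the test result into a few circulating qubits. The pattern written by a box is a Reed–Solomon encoding of its position and time, as in Kautz–Singleton group testing [16]. A sparse outcome therefore points to a bounded number of boxes.

**Canceling false reports.** The stages are themselves noisy, and their faults can imitate or hide a test result. Our analysis never requires the decoding to be correct. We take differences between the random tests in a box, and every decoding error cancels in these differences.

**Inverting the noise.** In a suitable basis, multiplication by the noise is a triangular matrix. One Clifford run gives a sparse, nearly unbiased estimate of an entire row. A short random walk through estimated rows produces one neighbor circuit and its coefficient.

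## 5 Discussions

Neither a noise model nor a calibration effort that grows with the circuit is necessary for provable error mitigation. For mitigable noise, Clifford data select the neighbors as well as their coefficients, and the guarantee holds for each target.

The result is one of principle. The constants are far too large for experiments, and we report no simulations. The dependence on $M/\varepsilon$ is quasi-polynomial, whereas PEC with known noise needs $O(M^2/\varepsilon^2)$ runs under (a). We assume that the noise is the same in every run and independent of the single-qubit gates. Training may place any single-qubit Clifford gate in any slot, as in [5], which is more than the fixed-axis training of [7].

Two questions remain open. Can the cost be made polynomial in $M/\varepsilon$? Can the exponential moment be replaced by a bound on the mean number of faults?

---

# Supplemental Material

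## Appendix A. Pauli Paths and the Worst-Case Error

Give each CZ or idle site a Pauli *label* on its output. Conjugation by the gate determines, up to sign, a label on its input. Give each preparation and measurement the label $I$ or $Z$. Each slot then has a single-qubit label on either side.

A labeling is a *path* if, at every slot, the two labels are both $I$ or both different from $I$. A slot of the first kind is a *hole*. Let $\mathcal P$ be the set of paths.

Let $\chi_e(\omega)$ be $-1$ to the number of sites at which $e$ anticommutes with the label of $\omega$. For a function $c$ on patterns and a function $h$ on $\mathcal P$, put

$$\hat c=\sum_ec(e)\chi_e,\qquad \|h\|=\min\{\|c\|_1:\hat c=h\text{ on }\mathcal P\}.$$

This is a submultiplicative norm, and $\|\hat p\|\le1$.

**Lemma 1.** *On every target, the bias of the estimator $c$ is at most $\|\hat c\,\hat p-1\|$.*

*Proof.* Let $f(e)\in[-1,1]$ be the expectation of $O$ when exactly the pattern $e$ occurs. Expand $O$ in $Z$-strings and propagate them backward in the Pauli basis. A single-qubit unitary fixes $I$ and preserves the span of $X,Y,Z$. Only $I$ and $Z$ have nonzero expectation in $|0\rangle$. Hence $f(e)=\sum_{\omega\in\mathcal P}f_\omega\chi_e(\omega)$, with $f_\omega$ independent of $e$.

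It follows that $\sum_ev(e)f(e)$ depends only on the restriction of $\hat v$ to $\mathcal P$. Its absolute value is at most $\|v\|_1$, and therefore at most $\|\hat v\|$. The bias is this sum for $v=c*p-\iota$. ∎

## Appendix B. A Normal Form for Correlated Noise

### B.1 Atoms and closures

A CZ site has four legs. Checking its 16 labels gives the possible sets of holes:

| Holes | Number of labels |
|---|---|
| none | 5 |
| any one leg | 2 for each leg |
| both legs of one qubit | 1 for each qubit |
| all four legs | 1 |

At the other sites, either all legs or none are holes. In every case the allowed sets are closed under intersection.

For each site and each allowed set of holes, fix a *default* label. When there are no holes, the default is $Z$ on every qubit. An *atom* is a statement of one of two kinds: "this slot is a hole", or "this site has this non-default label". There are at most $10m$ atoms.

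We identify a path with its set of true atoms, so the all-$Z$ path is $\emptyset$. The intersection of two paths is a path: keep the common holes and the common non-default labels, and use defaults elsewhere.

For a set $B$ of atoms, let $\Pi_B(\omega)=\mathbf 1[B\subseteq\omega]$. If no path contains $B$, then $\Pi_B=0$. Otherwise there is a smallest path $\overline B$ containing $B$, and $\Pi_B=\Pi_{\overline B}$. One computes $\overline B$, or finds a contradiction, by repeatedly enlarging the holes at each site to the smallest allowed set.

By triangularity, the functions $\Pi_\alpha$ with $\alpha\in\mathcal P$ form a basis of the functions on $\mathcal P$.

**Lemma 2.**

*(i) Each $\Pi_B$ is the expectation of $\pm\chi_e$ for an efficiently samplable sign and pattern. In particular $\|\Pi_B\|\le1$.*

*(ii) For every $e$ there is an expansion $\chi_e=\sum_Bc_B\Pi_B$ with*

$$\sum_B|c_B|\,2^{|B|}\le100^{|e|},$$

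*which involves only atoms at faulty sites and their adjacent slots.*

*Proof.* (i) The indicator of a hole is the average of $\chi_e$ over the faults on that leg of the preceding site. The indicator of a label $P$ is the average over the faults at that site of $\chi_e$ times the commutation sign of $e$ with $P$. Multiply independent samples, one for each atom.

(ii) Consider one CZ site and a function of its label bounded by 1. First replace every label by the default with the same holes. By the table, the resulting function is a polynomial in the hole indicators with the following terms:

- a constant of size at most 1;
- four linear terms with coefficients of size at most 2;
- three quadratic terms with coefficients of size at most 4, namely one for the two legs of each qubit and one for the two input legs.

The last term is nonzero only when all four legs are holes. The eight non-default labels add one atom each, with coefficients of size at most 2. The weighted sum is at most $1+16+48+32=97$. Other sites give less. Multiply over the faulty sites. ∎

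### B.2 Closures are small

For an integer $k\ge1$ put

$$R=2\Delta k+k^a,\qquad s=k+k^2(2R+1).\tag{1}$$

The *prescribed holes* of $B$ are its hole atoms and the holes of its label atoms. A non-default label has at most one hole, so there are at most $|B|$ prescribed holes.

**Lemma 3.** *Let $B$ be contained in a path, with $|B|\le k$. The label atoms of $\overline B$ are those of $B$. Every hole of $\overline B$ lies on the qubit of some prescribed hole, and within $R$ layers of some prescribed hole. Hence $|\overline B|\le s$.*

*Proof.* Let $\omega\supseteq B$, and let $\omega'$ be any path having all the prescribed holes. Keep the common holes of $\omega$ and $\omega'$ and the labels in $B$, and use defaults elsewhere. The holes at the sites labeled by $B$ are the same as in $\omega$, so this is a path containing $B$. This proves the first claim. It also shows that a slot is not a hole of $\overline B$ if some such $\omega'$ occupies it, meaning that the slot is not a hole of $\omega'$.

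Call a qubit clean if it has no prescribed hole. A slot on a clean qubit is occupied by the path that is $Z$ on this qubit and $I$ elsewhere.

Now take a slot on a qubit that is not clean, more than $R$ layers from every prescribed hole. Then $L>k^a$, so $n>k$, and there is a clean qubit within distance $k$.

A path occupying one qubit can move to an adjacent qubit within $2\Delta$ layers. At one CZ on their edge it spreads to both qubits, and at the next it leaves the first. Both steps use the one-hole patterns of the table, and the other gates leave the occupied set unchanged.

Let $\omega'$ rest on the clean qubit, travel to the given slot during the preceding $2\Delta k$ layers, and return during the following $2\Delta k$ layers. If the circuit begins or ends within that time, let it rest on the given qubit on that side. No prescribed hole lies in this time interval, so $\omega'$ has all the prescribed holes. ∎

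## Appendix C. Construction of the Training Circuits

### C.1 Parameters

We first choose an approximate inverse, for use in the analysis. In case (a), take the given $q$ and $M'=M$. In case (b), $\|\iota-p\|_1\le1-2\gamma$. Take

$$q=\sum_{j=0}^{t}(\iota-p)^{*j},\qquad M'=(t+1)(1+M)^t,$$

with $1\le t=O(\log(1/\varepsilon))$ large enough. In both cases $M'\ge M$ and

$$\|q\|_K\le M',\qquad\|q*p-\iota\|_1\le\varepsilon/8.\tag{2}$$

Set $k=\lceil\log_2(16M'/\varepsilon)\rceil$, define $R$ and $s$ by (1), and let $\ell=C_0R\,2^k$ for a large integer constant $C_0$. Then $k=\operatorname{polylog}(M/\varepsilon)$, and $t\le k\le s$ in case (b).

We call a quantity *moderate* if it is at most $\exp(k^{O(1)})$, uniformly in $n$ and $L$. Moderate quantities are closed under products and under powers with exponent $k^{O(1)}$. Since $\mathbb E|e|^j\le j!\,M$, all moments of $|e|$ of order $k^{O(1)}$ are moderate.

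### C.2 Cells, stages and boxes

In each grid direction, place cuts at spacing $\ell$ with a uniformly random offset. Omit cuts that leave fewer than $\ell$ rows on one side. This gives $N$ rectangular *cells*, each with at most $(3\ell)^d$ qubits. Assume $N\ge2$ for now.

In each cell choose $2a$ *lane qubits* within distance $2a$ of a cut, and call the other qubits *static*. A cell has $2a+1$ one-bit *registers*. Register 0 is the parity of its static qubits, and register $i\ge1$ is its $i$th lane qubit. The linear map $\mathsf{Copy}$ adds register 0 to every other register of the same cell. It is an involution.

Order the cells along a snake. Swapping the odd adjacent pairs and then the even adjacent pairs is an $N$-cycle. Index the cells by $x\in\mathbb Z_N$ along this cycle. For integers $u\ge0$ define

$$\varphi_i(u)=\sum_{j=1}^{a}i^{\,j}\left\lfloor u/N^{j-1}\right\rfloor,\qquad i=0,\dots,2a .$$

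*Stage* $u$ applies $\mathsf{Copy}$, shifts each lane $i\ge1$ around the cycle by $\varphi_i(u)-\varphi_i(u+1)$, and applies $\mathsf{Copy}$ again.

The shifts have size $O(1)$. A stage therefore consists of $O(1)$ rounds of invertible linear maps, acting on disjoint cells or disjoint pairs of adjacent cells. Each map is a product of $O(\ell^{3d})$ nearest-neighbor CNOTs.

We realize a CNOT within $\Delta$ layers by placing Hadamard gates around one CZ. The unused CZ gates commute with $Z$-strings, so they do not affect the registers. Thus a stage fits in some fixed number $L_0=O(\ell^{3d})$ of layers of the layout.

Start a stage every $\ell L_0$ layers, with a uniformly random offset, and omit stages that do not fit in the circuit. The remaining time intervals are the *windows* $u=0,1,\dots$, with stage $u$ following window $u$.

The *box* $b=(x,u)$ consists of the sites in window $u$ that act only on static qubits of cell $x$. Its atoms are the label atoms at these sites and the hole atoms at slots joining two of them. A box has at most $V=\ell^{O(1)}$ atoms.

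If $N=1$, use no lanes and no stages. There is then one register and one box. The bound on $V$ still holds, because $L\le n^a\le(3\ell)^{da}$.

Let $\mathcal P_\square$ be the set of paths all of whose atoms belong to boxes. Such a path is $Z$ at every site outside the boxes. No slot joins two boxes, so $\mathcal P_\square$ is a product: each $\rho\in\mathcal P_\square$ is a union of freely chosen paths $\rho_b$, one for each box. Write $\operatorname{supp}\rho$ for the set of boxes with $\rho_b\ne\emptyset$.

### C.3 The measured syndrome

The *training circuit with setting $\rho\in\mathcal P_\square$* runs the stages as above. In each slot of a window it applies a Clifford gate taking the label of $\rho$ before the slot to the label after it. At the ends of a stage, this gate is composed with any Hadamard gate the stage requires.

Every window then maps each register observable to itself, up to a known sign. In the first and last windows, register 0 involves only the qubits whose preparation or measurement label is $Z$. The remaining degrees of freedom may become entangled, but they are never used.

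Read the registers from the measured bits, apply one last $\mathsf{Copy}$ classically, and subtract the noiseless values, which are deterministic. Call the resulting binary vector $z$, and its Hamming weight $|z|$.

Let $h_b$ be the change in $z$ caused by flipping register 0 in box $b=(x,u)$. The next $\mathsf{Copy}$ spreads this flip to all registers of the cell, and the later ones cancel in pairs. After a fixed relabeling of each lane,

$$\operatorname{supp}h_b=\{(i,\;x+\varphi_i(u)\bmod N):0\le i\le2a\}.$$

For $N=1$, $h_b$ is the single bit. In both cases $|h_b|$ is odd. Call $b$ *active* at $z$ if $|z+h_b|<|z|$.

Define $y_b(e,\rho_b)\in\{0,1\}$ by $(-1)^{y_b}=\chi_e(\rho_b)\chi_e(\emptyset)$. It vanishes if $\rho_b=\emptyset$ or if $e$ has no fault in $b$.

**Lemma 4.**

*(i) There is a linear map $z_0$, independent of $\rho$, such that*

$$z=z_0(e)+\sum_by_b(e,\rho_b)\,h_b .$$

*Moreover $|z|=O(|e|)$.*

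*(ii) We have $(-1)^{|z|}=\xi(e)\chi_e(\rho)$, where $\xi$ is a character that is independent of $\rho$ and equals 1 on patterns with no fault in a stage.*

*(iii) If $|z|\le w$, at most $A(w)=\ell^{O(1)}w^{a+1}$ boxes are active at $z$.*

*Proof.* (i) Propagate a coordinate of $z$ backward as a Pauli observable. At sites outside the boxes its labels do not depend on $\rho$. In box $b$ it has the labels of $\rho_b$ if the coordinate lies in $\operatorname{supp}h_b$, and is the identity otherwise. This gives the formula.

During one round of a stage, a register observable stays in its cell or pair of cells. So one fault changes $O(1)$ registers by the end of the current stage or window. After that there is only one uncanceled $\mathsf{Copy}$, followed by permutations. Hence $|z_0(e)|=O(|e|)$. At most $|e|$ of the $y_b$ are nonzero.

(ii) Since each $|h_b|$ is odd, the identity holds with $\xi(e)=(-1)^{|z_0(e)|}\chi_e(\emptyset)$. In the setting $\emptyset$, each bit flip in a window changes an odd number of coordinates of $z$, and it also changes the sign of $\chi_e(\emptyset)$. Phase flips do neither. So $\xi(e)=1$ if all faults are in windows.

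(iii) Assume $N\ge2$. An active box has at least $a+1$ coordinates in $\operatorname{supp}z$. These give $a+1$ values, modulo $N$, of the polynomial

$$i\mapsto x+\sum_{j=1}^a\lfloor u/N^{j-1}\rfloor\,i^{\,j}.$$

By the Smith normal form, the number of coefficient vectors with given values is at most the absolute value of the Vandermonde determinant, which is $O(1)$. The coefficients determine $x$ and $u\bmod N^a$. So there are $O(w^{a+1}(1+L/N^a))$ active boxes. Finally $L/N^a\le(n/N)^a\le(3\ell)^{da}$. ∎

On $\mathcal P_\square$ define

$$F=\sum_ep(e)\xi(e)\chi_e,\qquad g=\sum_eq(e)\xi(e)\chi_e .$$

Then $F(\rho)$ is the mean of $(-1)^{|z|}$ in setting $\rho$. For fixed $\rho$, the map $e\mapsto\xi(e)\chi_e(\rho)$ is a character. Therefore

$$g=1/F\ \text{ and }\ |F|\ge1/M\ \text{ in case (a)},\qquad g=\sum_{j=0}^t(1-F)^j\ \text{ in case (b)}.\tag{3}$$

### C.4 Extension to all paths

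The functions $\Pi_\alpha$ with $\alpha\in\mathcal P_\square$ form a basis of the functions on $\mathcal P_\square$. Define a linear map $\mathcal T$ from functions on $\mathcal P_\square$ to functions on $\mathcal P$ by

$$\mathcal T\Pi_\alpha=\Pi_\alpha\ \text{ if }|\alpha|\le s,\qquad\mathcal T\Pi_\alpha=0\ \text{ otherwise.}$$

Call $B$ *retained* if $\overline B$ exists, lies in $\mathcal P_\square$, and has at most $s$ atoms. If $\overline B\notin\mathcal P_\square$, then $\Pi_B$ vanishes on $\mathcal P_\square$. Hence $\mathcal T\Pi_B=\Pi_B$ for retained $B$, and $\mathcal T\Pi_B=0$ for all other $B$.

**Lemma 5.** *Averaged over the offsets, $\mathbb E\,\|\mathcal Tg-\hat q\|\le\varepsilon/8$.*

*Proof.* Call $e$ clear if every fault is at distance more than $2a+3$ from all cuts and more than $R+3$ layers from all stages. A given site violates this with probability $O(R/\ell)$. For large $C_0$, the pattern $e$ fails to be clear with probability at most $2^{-k-1}|e|$.

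Use the expansion in Lemma 2(ii). If $e$ is clear, then $\xi(e)=1$, and by Lemma 3 every nonzero term with $|B|\le k$ is retained. Thus

$$\|\xi(e)\mathcal T\chi_e-\chi_e\|\le\sum_{|B|>k}|c_B|\le2^{-k}100^{|e|}.$$

For any other $e$ the left side is at most $2\cdot100^{|e|}$. Its expectation is therefore at most $2^{-k}(1+|e|)100^{|e|}\le2^{-k}K^{|e|}$. Multiply by $|q(e)|$, sum, and use (2). ∎

## Appendix D. Estimation from a Single Shot

Fix the offsets. Let $\mathcal S=\{\sigma\in\mathcal P_\square:|\sigma|\le s\}$. For $\sigma,\tau\in\mathcal P_\square$ with disjoint supports, put

$$D_\sigma(\tau)=\sum_ep(e)\,\xi(e)\chi_e(\sigma)\prod_{b\in\operatorname{supp}\tau}\left((-1)^{y_b(e,\tau_b)}-1\right).\tag{4}$$

In particular $D_\sigma(\emptyset)=F(\sigma)$. For $\sigma\in\mathcal S$, regard $D_\sigma$ as a vector indexed by the $\tau\in\mathcal S$ whose support is disjoint from that of $\sigma$.

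A box has at most $J=(V+1)^s$ settings with at most $s$ atoms. The product in (4) vanishes unless every box of $\tau$ contains a fault. For fixed $e$, the sum over $\tau$ of its absolute value is therefore at most

$$W(e)=(s+1)(1+2J|e|)^s .$$

Hence $\|D_\sigma\|_1\le\mathbb EW(e)$ is moderate, although the dimension of $D_\sigma$ grows with the circuit.

**Lemma 6.** *Let $\sigma\in\mathcal S$, and let $1/\eta$ be moderate. One run of a random training circuit yields a vector $\widetilde D$ with*

$$\|\mathbb E\widetilde D-D_\sigma\|_1\le\eta .$$

*Its $\ell_1$ norm and its number of nonzero entries are always moderate.*

*Proof.* **Decoding.** Let $r_b(z)$ be the lighter of $z$ and $z+h_b$. There are no ties, since $|h_b|$ is odd. Order the boxes. For a set $T$ of boxes with first element $b$, define recursively

$$\psi_\emptyset(z)=(-1)^{|z|},\qquad\psi_T(z)=\psi_{T\setminus b}(z)-\psi_{T\setminus b}(r_b(z)).$$

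These functions have two properties. First, $r_b(z+h_b)=r_b(z)$, so by induction

$$\psi_T=\psi_\emptyset+\sum_{b\in T}\big(\text{a function invariant under }z\mapsto z+h_b\big).\tag{5}$$

Second, $\psi_T(z)=0$ unless the first box of $T$ is active at $z$. Since $|r_b(z)|\le|z|$, induction and Lemma 4(iii) give

$$\sum_{|T|=j}|\psi_T(z)|\le(2A(|z|))^j .\tag{6}$$

The same recursion lists the nonzero values.

**The experiment.** Fix $\kappa\le1/(2J)$. On $\operatorname{supp}\sigma$ take $\rho_b=\sigma_b$. In every other box, independently, give probability $\kappa$ to each nonempty setting with at most $s$ atoms. Give the remaining probability $\pi_b\ge1/2$ to $\emptyset$. Run the circuit once. For $T=\operatorname{supp}\tau$ put

$$D'(\tau)=\psi_T(z)\prod_{b\in T}\left(\frac{\mathbf 1[\rho_b=\tau_b]}{\kappa}-\frac{\mathbf 1[\rho_b=\emptyset]}{\pi_b}\right).$$

**The mean.** Condition on $e$ and on the settings outside $T$. Averaging over the settings in $T$ takes, in each $b\in T$, the difference between the settings $\tau_b$ and $\emptyset$.

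By Lemma 4(i), changing $\rho_b$ changes $z$ by $0$ or $h_b$. The difference in $b$ therefore annihilates every function invariant under $h_b$. By (5), we may replace $\psi_T$ with $\psi_\emptyset$. This holds for every $e$, including patterns with faults in the stages.

By Lemma 4(ii), the conditional mean is

$$\xi(e)\chi_e(\sigma)\prod_{b\in T}\left((-1)^{y_b(e,\tau_b)}-1\right)\prod_{b\notin T\cup\operatorname{supp}\sigma}(-1)^{y_b(e,\rho_b)}.$$

The last product is 1 unless a faulty box received a nonempty random setting. That has probability at most $\kappa J|e|$. Comparing with (4),

$$\|\mathbb ED'-D_\sigma\|_1\le2\kappa J\,\mathbb E\big[|e|\,W(e)\big].$$

This is at most $\eta/2$ for a moderate value of $1/\kappa$.

**The norm.** For a given box, the absolute values of its factor in $D'$, summed over $\tau_b$, total at most $\max(1/\kappa,2J)=1/\kappa$. By (6),

$$\|D'\|_1\le(s+1)\left(1+2A(|z|)/\kappa\right)^s .\tag{7}$$

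Let $\widetilde D=D'$ if $|z|\le w$, and $\widetilde D=0$ otherwise. This changes the mean by at most $\mathbb E[\,|z|\,\|D'\|_1]/w$ in $\ell_1$ norm. The numerator is moderate by (7) and $|z|=O(|e|)$, so a moderate $w$ makes the change at most $\eta/2$.

Now (7) bounds $\|\widetilde D\|_1$. Each nonzero entry has absolute value at least 1, so (7) also bounds the number of such entries. ∎

## Appendix E. Performance Guarantee and Computational Cost

**Theorem 1.** *There is a constant $C=C(d,\Delta,a,\gamma)$ with the following property. Let $M\ge2$, let $0<\varepsilon,\delta\le1/2$, and put*

$$Q=\exp\big((\log_2(M/\varepsilon))^C\big).$$

*A randomized procedure is given the layout, $M$, $\varepsilon$, $\delta$, and which of (a) and (b) holds. It makes at most $Q\log(2/\delta)$ adaptively chosen runs of the layout with Clifford gates in the slots. It outputs $N_0\le Q\log(2/\delta)$ patterns $e_j$ and weights $c_j$ with $|c_j|\le Q$.*

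*For every $M$-mitigable noise and every fixed target, the following holds with probability at least $1-\delta$. If $o_j$ is the value of $O$ in one run of the neighbor with $e_j$ inserted, then*

$$\left|\frac1{N_0}\sum_{j=1}^{N_0}c_jo_j-\langle O\rangle_{\rm ideal}\right|\le\varepsilon .$$

*The classical running time is $\operatorname{poly}(m)\,Q\log(2/\delta)$.*

*Proof.* **A triangular system.** Fix the offsets. For $\sigma,\omega\in\mathcal P_\square$, let $I_\sigma(\omega)$ indicate that $\omega_b=\sigma_b$ for all $b\in\operatorname{supp}\sigma$. By inclusion–exclusion,

$$I_\sigma=\sum_B(-1)^{|B\setminus\sigma|}\,\Pi_B,\tag{8}$$

where $B\supseteq\sigma$ ranges over sets of atoms of the boxes in $\operatorname{supp}\sigma$.

For a function $v$ on $\mathcal P_\square$, put $H_v(\sigma)=\mathcal T(I_\sigma v)$. This vanishes if $|\sigma|>s$, because $I_\sigma v$ is a combination of functions $\Pi_B$ with $B\supseteq\sigma$. We want $H_g(\emptyset)=\mathcal Tg$.

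For $\sigma\in\mathcal S$, the function $H_1(\sigma)$ is known. It is the signed sum of the retained terms in (8), and there are at most $(sV+1)^s$ of them.

If $I_\sigma(\omega)=1$, then

$$\chi_e(\omega)=\chi_e(\sigma)\prod_{b\notin\operatorname{supp}\sigma}\Big(1+\sum_{\tau_b\neq\emptyset}\big((-1)^{y_b(e,\tau_b)}-1\big)\mathbf 1[\omega_b=\tau_b]\Big).$$

Expanding and using (4) gives $I_\sigma F=\sum_\tau D_\sigma(\tau)I_{\sigma\cup\tau}$. Multiply by $v$ and apply $\mathcal T$. As families indexed by $\mathcal S$,

$$H_{Fv}=(\mathbf F+\mathbf D)H_v .$$

Here $\mathbf F$ is diagonal with entries $F(\sigma)$, and $\mathbf D$ has the entry $D_\sigma(\tau)$ in position $(\sigma,\sigma\cup\tau)$ for $\tau\ne\emptyset$. Each factor of $\mathbf D$ increases the number of atoms, so $(\mathbf F^{-1}\mathbf D)^{s+1}=0$ in case (a). By (3),

$$H_g=\sum_{j=0}^s(-\mathbf F^{-1}\mathbf D)^j\,\mathbf F^{-1}H_1\quad\text{in case (a)},\qquad H_g=\sum_{j=0}^t(\mathbf 1-\mathbf F-\mathbf D)^jH_1\quad\text{in case (b)}.\tag{9}$$

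Each expression is a sum of at most $s+1$ products of at most $2s+1$ matrices. All rows of these matrices have $\ell_1$ norm at most some moderate $\Lambda$.

**Estimating rows.** Let $\eta\le1$, with $1/\eta$ moderate. Lemma 6 estimates any row of $\mathbf D$ or of $\mathbf 1-\mathbf F-\mathbf D$, with moderate norm and with bias at most $\eta$ in $\ell_1$ norm.

For a row of $\mathbf F^{-1}$, average $(-1)^{|z|}$ over $\lceil4M^4/\eta^2\rceil$ runs with setting $\sigma$. Move the average to the nearest point of $\{x:|x|\ge1/M\}$, which at most doubles its error, and take the reciprocal. The result has absolute value at most $M$ and bias at most $\eta$.

**Sampling a neighbor.** We evaluate (9) at $\emptyset$ by a von Neumann–Ulam random walk.

1. Choose one of the products uniformly. Start at $\sigma=\emptyset$, with weight equal to the number of products times the sign of the chosen one.
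2. For each matrix from left to right, obtain a fresh estimate of row $\sigma$. Move to a column with probability proportional to the absolute value of its entry. Multiply the weight by the sign of that entry and the $\ell_1$ norm of the estimated row.
3. At the final $\sigma$, choose a term $\pm\Pi_B$ of $H_1(\sigma)$ uniformly. Multiply the weight by its sign and by the number of terms.
4. Sample a sign and a pattern for $\Pi_B$ by Lemma 2(i). Output the pattern and the signed weight.

If a row is zero or the sum in step 3 is empty, output weight zero.

Let $(e_j,c_j)$ be the output. The row estimates are fresh, so $\mathbb E[c_j\chi_{e_j}]$ is given by (9) at $\emptyset$, with each matrix replaced by the mean of its estimate. Replacing one factor at a time,

$$\big\|\mathbb E[c_j\chi_{e_j}]-\mathcal Tg\big\|\le(s+1)(2s+1)\,\eta\,(\Lambda+1)^{2s}(sV+1)^s .$$

The quantity $\Lambda$ does not depend on $\eta$. Hence a moderate $1/\eta$ makes this at most $\varepsilon/4$. With this choice, $|c_j|$ is bounded by a moderate $\Gamma$, and one sample uses a moderate number of runs.

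**The estimate.** Draw independent samples, with new offsets each time. Let $c(e)=\mathbb E\big[c_j\mathbf 1[e_j=e]\big]$, where the expectation now includes the offsets. By Lemma 5, $\|\hat c-\hat q\|\le3\varepsilon/8$. By (2) and $\|\hat p\|\le1$,

$$\|\hat c\,\hat p-1\|\le\varepsilon/2 .$$

The variables $c_jo_j$ are independent and bounded by $\Gamma$. By Lemma 1, their mean is within $\varepsilon/2$ of the ideal value. Hoeffding's inequality shows that $N_0=\lceil8\Gamma^2\varepsilon^{-2}\ln(2/\delta)\rceil$ samples suffice.

The classical work per sample is a moderate number of polynomial-time operations. Since $k=\operatorname{polylog}(M/\varepsilon)$, all the bounds hold for a large enough $C$. ∎

## Appendix F. Training Error and Worst-Case Error

### F.1 A transfer inequality

**Theorem 2.** *Let $k\ge1$, and let $s$ be given by (1). There is an explicit set of at most $2^s(11m)^k$ Clifford targets with the following property. For any noise $p$, if an estimator $c$ has bias at most $\eta$ on each of them, then its bias on every target is at most*

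$$3^s(11m)^k\,\eta+2^{-k}\big(1+\|c\|_K\|p\|_K\big).$$

*Proof.* Let $\mathcal A$ be the set of closures of sets of at most $k$ atoms. It has at most $(11m)^k$ elements, each of size at most $s$ by Lemma 3.

For each path $\beta$ contained in an element of $\mathcal A$, choose Clifford gates that follow $\beta$. Take its final $Z$-string as the observable, signed so that the ideal value is 1. The signed bias on this target is $h(\beta)$, where $h=\hat c\,\hat p-1$.

Write $h=\sum_{\alpha\in\mathcal P}h_\alpha\Pi_\alpha$. By Lemma 2(ii) and the uniqueness of this expansion,

$$\sum_{\alpha\notin\mathcal A}|h_\alpha|\le2^{-k}\|c*p-\iota\|_K .$$

Inclusion–exclusion also gives $h=\sum_{\beta\in\mathcal P}h(\beta)\sum_{B\supseteq\beta}(-1)^{|B\setminus\beta|}\Pi_B$. Only pairs with $\beta\subseteq B\subseteq\alpha$ contribute to $h_\alpha$. Thus $|h_\alpha|\le3^s\eta$ for $\alpha\in\mathcal A$. Now apply Lemmas 2(i) and 1. ∎

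### F.2 Unrestricted faults

**Theorem 3.** *Let the layout contain $G$ CZ gates. Consider a procedure that makes at most $N_1$ adaptive Clifford runs and then outputs a linear estimator, without seeing the target. Suppose that for every $p$ with $\Pr[e\ne0]\le0.01$ and every target, the estimator has bias at most $0.01$ with probability at least $2/3$. Then $N_1\ge5^G/3$.*

Each such $p$ has an inverse of $\ell_1$ norm at most $1/0.98$, so PEC would be almost free if $p$ were known.

*Proof.* There are at least $5^G$ paths without holes. For such a path $\omega$, let $p_\omega^\pm$ be $0.99\,\iota$ plus $0.01$ times the uniform distribution on $\{e:\chi_e(\omega)=\pm1\}$. Define $p^0$ in the same way from the uniform distribution on all patterns.

The transforms of these three distributions agree on every path except $\omega$. At $\omega$ we have $\hat p_\omega^+(\omega)=1$ and $\hat p_\omega^-(\omega)=0.98$.

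The output distribution of a Clifford circuit depends on the noise only through the paths obtained by propagating $Z$-strings backward. Only the string $Z^{\otimes n}$ can give a path without holes. So each run probes at most one such path.

Hence some $\omega$ is probed under $p^0$ with probability $u\le N_1/5^G$. Every transcript that does not probe $\omega$ has the same probability under $p^0$, $p_\omega^+$ and $p_\omega^-$.

Take a Clifford target that follows $\omega$ and has ideal value 1. An estimator $c$ has mean $\hat c(\omega)$ under $p_\omega^+$ and $0.98\,\hat c(\omega)$ under $p_\omega^-$. These cannot both lie in $[0.99,1.01]$. The two success probabilities therefore sum to at most $1+u$, which forces $u\ge1/3$. ∎
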